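# A Short Proof of the Central Limit Theorem for Group-Level Policy Effects in Quantile Regression with Interactive Fixed Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Gao, Oka and Whang (2022) estimate time-varying policy effects by quantile regression followed by iterated least squares with interactive fixed effects. We give a short proof of their main result, the joint central limit theorem for these effects. The proof uses only the descent property of the algorithm and its normal equations. It needs no rotation matrix, eigenvector expansion or induction over iterations. It allows much smaller individual-level samples and shows that the asymptotic bias is zero. The printed hypotheses need two repairs. The mixing condition cannot hold as written, so we impose it on the errors conditionally on the design. The number of pre-policy periods must also diverge, at any rate; we prove that otherwise the conclusion fails for every estimator.

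## 1 Introduction

Policies are often assigned to groups, such as industries, while outcomes are recorded for individuals. Chetverikov, Larsen and Palmer (2016) handle such data by running a quantile regression in each group and regressing the coefficients on group characteristics. Xu, Gao, Oka and Whang (2022, henceforth XGOW) add a time dimension and the interactive fixed effects of Bai (2009). Their main result, Theorem 3.2, is a central limit theorem (CLT) for the policy effect at a given date.

The only proof we know is the original one. Like Jiang et al. (2021), it tracks the iterates of the algorithm. At each iteration it splits the eigenvector equation into eight terms, and it draws on a supplement of eleven lemmas. Bai and Ng (2020) simplify such calculations for factor models without regressors, while retaining rotation matrices and expansions. Cardoso, Ferman and Fernandes (2026, Remark 4) discuss consistency for a dynamic specification like the present one. Bai and Wang (2026) develop inference for a different estimator with a long pre-policy period.

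Our starting point is that the policy term is a rank-one matrix that is easy to remove. It vanishes if we project out the treatment indicator, and also if we keep only the pre-policy dates. One bound on the fitted values therefore controls every estimated subspace. The normal equations then give the error in the policy effect exactly.

The paper makes three contributions.

First, it proves the CLT from three short lemmas. The only probabilistic results taken from elsewhere are the inequalities of Davydov and Hoeffding.

Second, it strengthens the theorem. With $S$ groups, each group-time cell needs only more than order $S\ln S$ individuals, instead of $S^3\ln S$. No assumption on the iterates is needed, and the bias term is zero.

Third, it corrects the statement. XGOW require only $1<T_0<T$ of the policy date $T_0$. Their conclusion is false for bounded $T_0$, and we prove it whenever $T_0\to\infty$.

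Several ingredients are borrowed. The bound on fitted values starts from the consistency argument of Bai (2009), in the spectral-norm form of Moon and Weidner (2015). Lemma 2 is known; see Wedin (1973) and Wei et al. (2016, Section 4). The last step of the proof amounts to a doubly weighted difference in differences, in the spirit of Arkhangelsky et al. (2021). The first-step bound is a weak form of Theorem 3 of Chetverikov et al. (2016), which we prove by the usual convexity argument.

Section 2 describes the model and estimator, Section 3 states the results, and Section 4 concludes. The Appendix contains all proofs.

## 2 Model and Estimation

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_{\mathrm F}$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The two matrix norms are equivalent on matrices of bounded rank, a fact we use without comment. For a matrix $Z$, $P_Z$ is the orthogonal projection onto its column space, $M_Z=I-P_Z$, and $\sigma_r(Z)$ is its $r$th singular value.

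If rows are indexed by dates, $Z_t$ is row $t$, $Z_-$ collects the rows $t<T_0$, and $Z_+$ collects the rest. The letters $c,C$ denote positive constants. A quantity has *exact order* $a$ if its ratio to $a$ and the inverse ratio are both $O_P(1)$.

### 2.1 Model

In group $s\le S$ at date $t\le T$ we observe $N_{st}$ pairs $(y_{ist},z_{ist})$ with $z_{ist}\in\mathbb R^J$. For $u$ in a finite set $\mathcal U\subset(0,1)$, the conditional $u$th quantile of $y_{ist}$ is $z_{ist}'\alpha_{st}(u)$, where

$$\alpha_{jst}(u)=\delta_{jt}(u)\,d_s1\{t\ge T_0\}+x_{st}'\beta_j(u)+f_{jt}(u)'\lambda_{js}(u)+\eta_{jst}(u).$$

Here $d_s\in\{0,1\}$ marks the treated groups, and the factors $f_{jt}(u)$ and loadings $\lambda_{js}(u)$ lie in $\mathbb R^r$. As in the theory of XGOW, $r$ is fixed and known. We usually suppress $j$ and $u$.

### 2.2 Estimation

*Step 1.* In each cell, $\hat\alpha_{st}$ minimizes $\sum_i\varrho_u(y_{ist}-z_{ist}'\alpha)$, where $\varrho_u(v)=(u-1\{v<0\})v$. The $j$th coordinates form a $T\times S$ matrix

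$$\hat A=\delta d'+X(\beta)+L+E,\qquad L=F\Lambda',\qquad E=\eta+\zeta .$$

In this display $\delta\in\mathbb R^T$ has $\delta_-=0$, $X(\beta)=\sum_k\beta_kX_k$ with $X_k$ the matrix of the $k$th covariate, and $\zeta$ is the error of Step 1.

*Step 2.* Let $\mathrm{SSR}(\delta,\beta,L)=\|\hat A-\delta d'-X(\beta)-L\|_{\mathrm F}^2$, defined for $\delta_-=0$ and $\operatorname{rank}L\le r$. The initial value $(\hat\delta^{(0)},\hat\beta^{(0)})$ minimizes SSR with $L=0$. Iteration $m\ge1$ minimizes over $L$ by principal components, giving $\hat L^{(m)}$. It then minimizes over $(\delta,\beta)$, giving $(\hat\delta^{(m)},\hat\beta^{(m)})$.

XGOW analyze the estimator at convergence. We let $(\hat\delta,\hat\beta,\hat L)$ be any limit point of the iterates. Since SSR is continuous and never increases along the algorithm, a limit point has two properties:

- **(D)** Its SSR is at most $\mathrm{SSR}(\hat\delta^{(0)},\hat\beta^{(0)},L)$, where $L$ is the true common component.
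- **(N)** Each of the blocks $(\hat\delta,\hat\beta)$ and $\hat L$ minimizes SSR given the other.

We use nothing else about the estimator, so the theorem also covers a global minimizer.

## 3 Asymptotic Properties

### 3.1 Assumptions

Each assumption is imposed for every $j$ and $u$.

**Assumption 1.** Given the group-level variables, the following hold in each cell. The observations are i.i.d., $\|z_{ist}\|\le C$, and $\mathbb E[z_{ist}z_{ist}']\ge cI$. The density of $y_{ist}-z_{ist}'\alpha_{st}$ given $z_{ist}$ is at least $c$ on $[-c,c]$.

This is contained in Assumptions 3.1 and 3.2 of XGOW.

**Assumption 2.** Let $R=M_\Lambda d$, and let $\mathbf 1\in\mathbb R^T$ be the vector of ones.

1. $\mathbb E[f_tf_t']=I_r$ and $\mathbb E\|\lambda_s\|^2\le C$. Also $(\Lambda'\Lambda/S)^{-1}$ and $(\|R\|^2/S)^{-1}$ are $O_P(1)$.
2. With probability tending to one, $\|M_{\mathbf 1}X(b)\|_{\mathrm F}^2\ge cST\|b\|^2$ for all $b$.
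3. $\mathbb E\langle X_k,L\rangle^2\le CST$ for all $k$, and $\mathbb E(f_t'\Lambda'd)^2\le CS$ for all $t\ge T_0$.

These conditions follow from XGOW's Assumptions 3.3, 3.4, S.2 and S.4 and the stationarity of their factors. As there, $f_t$ is defined for all $t\ge1$. The last bound serves only to give $\Lambda'd=O_P(\sqrt S)$, which is also how XGOW use it in their Lemma S.5.3.

Next fix $\nu>0$ and set $\gamma=\nu/(4+\nu)$. Call a scalar array $(v_{st})$ *weakly dependent* if $\mathbb E|v_{st}|^{4+\nu}\le C$ and there are nonrandom $a_{sg}(\tau),\tilde a_{sg}(\tau)\in[0,1]$ as follows. The strong mixing coefficient between $v_{st}$ and $v_{gl}$ is at most $a_{sg}(|t-l|)$. That between $(v_{st},v_{gt})$ and $(v_{sl},v_{gl})$ is at most $\tilde a_{sg}(|t-l|)$. Summing over $0\le\tau<T$,

$$\max_s\sum_\tau a_{ss}(\tau)^\gamma\le C,\qquad \sum_{s,g,\tau}a_{sg}(\tau)^\gamma\le CS,\qquad \sum_{s,g,\tau}\tilde a_{sg}(\tau)^\gamma\le CS^2 .$$

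**Assumption 3.**

1. $\mathbb E\|f_t\|^{4+\nu}\le C$, and $(f_t)$ is strongly mixing with coefficients satisfying $\sum_\tau a(\tau)^\gamma\le C$.
2. Each covariate is weakly dependent, and $\mathbb Ex_{st}$ does not depend on $t$.
3. Given the design $\mathcal C=\sigma(X,d,F,\Lambda)$, the array $(\eta_{st})$ has mean zero and is weakly dependent.

This is our reading of XGOW's exogeneity and mixing conditions, Assumptions 3.4 and S.1. Some reading is necessary, because S.1 asks that $(d_s1\{t\ge T_0\},x_{st},f_t,\eta_{st})$ be stationary and weakly dependent across groups. The first coordinate is not stationary, and a random $f_t$ is shared by all groups. Their proofs apply covariance inequalities to errors multiplied by design variables, which is what part 3 permits. They write $a_{sg}$ for both of our coefficients.

Apart from second moments, part 2 is used only for Lemma 3(v). Covariates that load on the factors are therefore covered whenever that inequality holds.

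**Assumption 4.** As $S\to\infty$, $T/S\to\kappa\in(0,\infty)$ and $S\ln S/\min_{s,t}N_{st}\to0$.

This is weaker than XGOW's Assumption 3.5. Finally, let $K_t(u)\in\mathbb R^J$ have coordinates $K_{jt}(u)=\sqrt S\,\eta_tR/\|R\|^2$.

**Assumption 5.** For $u_1,u_2\in\mathcal U$ and $t\ge T_0$, $(K_t(u_1)',K_t(u_2)')'\to_d\mathcal N(0,\boldsymbol\Sigma_t)$. The blocks of $\boldsymbol\Sigma_t$ are $\Sigma_t(u_a,u_b)=\lim\mathbb E[K_t(u_a)K_t(u_b)']$.

This is XGOW's Assumption 3.6. We do not need their four-group mixing condition S.1(iii) or their Assumption S.3 on the iterates.

### 3.2 Asymptotic Results

Let $\eta_{(g)}$ be column $g$ of $\eta$. XGOW define the asymptotic bias $B_t(u)$ as the probability limit of the vector with coordinates

$$\tilde B_{jt}(u)=-\Big(\frac{\|R\|^2}{S}\Big)^{-1}\frac1{S^{3/2}T}\sum_{g=1}^S\mathbb E[\eta_{gt}\eta_{(g)}']\,F\Big(\frac{\Lambda'\Lambda}{S}\Big)^{-1}\Lambda'd .$$

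**Theorem 1.** *Let Assumptions 1–4 hold and $T_0\to\infty$. For every $j$, $u$ and nonrandom $t\in[T_0,T]$,*

$$\sqrt S\big(\hat\delta_{jt}(u)-\delta_{jt}(u)\big)=K_{jt}(u)+o_P(1),\qquad B_t(u)=0 .$$

*If Assumption 5 also holds, then*

$$\sqrt S\begin{bmatrix}\hat\delta_{\cdot t}(u_1)-\delta_{\cdot t}(u_1)\\ \hat\delta_{\cdot t}(u_2)-\delta_{\cdot t}(u_2)\end{bmatrix}\to_d\mathcal N\left(\begin{bmatrix}B_t(u_1)\\B_t(u_2)\end{bmatrix},\boldsymbol\Sigma_t\right).\tag{1}$$

Display (1) is the conclusion of XGOW's Theorem 3.2. The next two propositions are not needed to prove it. The first shows that $T_0\to\infty$ cannot be dropped.

**Proposition 1.** *Fix $t\ge T_0\ge2$. There are two sequences of models satisfying Assumptions 1–5 such that no estimator satisfies (1) under both.*

The second concerns XGOW's intermediate Theorem 3.1. We recover its rate for $\hat\delta^{(m)}_t$ and show that its rate $\sqrt{ST}$ for $\hat\beta^{(m)}$ can fail.

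**Proposition 2.** *Under Assumptions 1–4, for any $T_0$, any $t\in[T_0,T]$ and fixed $m\ge0$, both $\hat\delta^{(m)}_t-\delta_t$ and $\hat\beta^{(m)}-\beta$ are $O_P(S^{-1/2})$. The error $\hat\beta^{(0)}-\beta$ can have exact order $S^{-1/2}$.*

The examples behind both propositions also meet XGOW's other conditions.

## 4 Conclusion

The limit law of the policy estimator can be found without following the iterations. Descent places the fitted values near the truth, and the normal equations then identify the leading term. The pre-policy dates separate the policy effect from a shift in the loadings of the treated groups, which is why their number must diverge.

## Appendix

Section A.1 proves the results of the text. It relies on a bound for the fitted values (Lemma 1, Section A.2), and on a perturbation bound and moment bounds (Lemmas 2 and 3, Section A.3). None of the lemmas assumes $T_0\to\infty$.

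Fix $j$ and $u$. For a triple $(\hat\delta,\hat\beta,\hat L)$ with $\hat L=\hat F\hat\Lambda'$, put

$$e=\hat\delta-\delta,\qquad b=\hat\beta-\beta,\qquad G=ed'+\hat L-L,\qquad U=E-X(b)-G .$$

Thus $U$ is the residual matrix and $\operatorname{rank}G\le2r+1$. Let $W=[\Lambda,d]$, $\hat W=[\hat\Lambda,d]$ and $\hat R=M_{\hat\Lambda}d$. Note that $P_W=P_\Lambda+P_R=P_d+P_{M_d\Lambda}$.

Statements about ranks hold with probability tending to one. By Markov's inequality, any $q$ given rows of $X_k$ or $\eta$ have Frobenius norm $O_P(\sqrt{qS})$. Lemma 3 then gives

$$\|\zeta\|_{\mathrm F}=o_P(\sqrt S),\quad \|E\|=o_P(S),\quad \|P_FE\|_{\mathrm F}+\|EP_W\|_{\mathrm F}=O_P(\sqrt S),\quad \langle Y,E\rangle=o_P(S^{3/2}),\tag{A.1}$$

where $Y$ is any $\mathcal C$-measurable matrix with $\|Y\|_{\mathrm F}=O_P(S)$.

### A.1 Proofs of the Main Results

**Proof of Theorem 1.**

**(i) The estimated subspaces.** Property (N) gives $\langle X_k,U\rangle=0$, $U_+d=0$, $\hat F'U=0$ and $U\hat\Lambda=0$. In particular $\hat F_-'U_-d=\hat F'Ud=0$. Hence

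$$P_{\hat F}U=0,\qquad U_+P_{\hat W}=0,\qquad U_-P_{\hat\Lambda}=0,\qquad P_{\hat F_-}U_-P_{\hat W}=0.\tag{A.2}$$

Property (D) and Lemma 1 give $S\|b\|+\|G\|=O_P(\sqrt S)$. The policy term drops out of $G$ in two ways:

$$GM_d=\hat LM_d-LM_d,\qquad G_-=\hat L_--L_- .$$

By Lemma 3(ii)–(iii), $\sigma_r(LM_d)$ has exact order $S$ and $\sigma_r(L_-)$ has exact order $\sqrt{ST_0}$. Both dominate $\|G\|$. Applying Lemma 2 to each pair yields

$$\|P_{\hat F}-P_F\|+\|P_{\hat W}-P_W\|=O_P(S^{-1/2}),\qquad \|M_FGM_W\|=O_P(1),\tag{A.3}$$

$$\|P_{\hat F_-}-P_{F_-}\|+\|P_{\hat\Lambda}-P_\Lambda\|=O_P(T_0^{-1/2}),\qquad \|M_{F_-}G_-M_\Lambda\|=O_P(\sqrt{S/T_0}).\tag{A.4}$$

These bounds use only (D), so they hold for all iterates at once. As $e\|\hat R\|^2=(G+L)\hat R$, the iterates are bounded, and so have limit points, with probability tending to one.

**(ii) The slope.** We improve the rate of $b$ to $o_P(S^{-1/2})$. Since $M_WP_R=0$, the map

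$$\Pi Y=M_FYM_W+\begin{bmatrix}M_{F_-}Y_-P_R\\0\end{bmatrix}$$

is an orthogonal projection on $T\times S$ matrices. Its complement,

$$Y-\Pi Y=P_FYM_W+\begin{bmatrix}Y_-P_\Lambda+P_{F_-}Y_-P_R\\Y_+P_W\end{bmatrix},$$

has rank at most $2r+1$. By (A.3), (A.4) and $P_R=M_\Lambda P_R$, we have $\|\Pi G\|_{\mathrm F}=o_P(\sqrt S)$.

Next, $\|U-E\|=O_P(\sqrt S)$, so Lemma 3(i)–(ii) gives $\|U\|=o_P(S)$ and $\|U_-\|=o_P(\sqrt{ST_0})$. By (A.3) and (A.4), removing the hats in (A.2) changes each of the four matrices by $o_P(\sqrt S)$. Since $P_R=P_WP_R$, it follows that $\|U-\Pi U\|_{\mathrm F}=o_P(\sqrt S)$.

Now use $X(b)=E-G-U$, $\langle X(b),U\rangle=0$, and (A.1) with $Y=\Pi X_k$:

$$\|\Pi X(b)\|_{\mathrm F}^2=\langle\Pi X(b),E\rangle-\langle X(b),\Pi G\rangle+\langle X(b),U-\Pi U\rangle=o_P(S^{3/2})\|b\|.$$

Lemma 3(v) gives $S\|b\|\le O_P(1)\|\Pi X(b)\|_{\mathrm F}$. Hence $b=o_P(S^{-1/2})$.

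**(iii) The policy effect.** Let $Z=E-X(b)$. Since $\hat L\hat R=0$ and $d'\hat R=\|\hat R\|^2$,

$$U\hat R=F\Lambda'\hat R+Z\hat R-e\|\hat R\|^2 .$$

The vector $\hat R$ lies in the column space of $\hat W$, and $e_-=0$. So (A.2) gives two exact identities:

$$\|\hat R\|^2e_t=f_t'\Lambda'\hat R+Z_t\hat R,\qquad P_{\hat F_-}F_-\,\Lambda'\hat R=-P_{\hat F_-}Z_-\hat R.\tag{A.5}$$

By part (ii) and Lemma 3(i), $\|Z_t-\eta_t\|=o_P(1)$ and $\|Z_--\eta_-\|=o_P(\sqrt{T_0})$. Also $\|\hat R\|\le\sqrt S$, and $\|\hat R-R\|=o_P(\sqrt S)$ by (A.4). Lemma 3(iii) gives $\|P_\Lambda d\|=O_P(1)$, so $\|P_{\hat\Lambda}d\|=o_P(\sqrt S)$. Therefore, by (A.3),

$$\|M_W\hat R\|=\|(P_{\hat W}-P_W)P_{\hat\Lambda}d\|=o_P(1).$$

Consider the second identity in (A.5). By (A.4) and Lemma 3(iv),

$$\|P_{\hat F_-}\eta_-P_W\|\le\|P_{F_-}\eta_-P_W\|+O_P(T_0^{-1/2})\|\eta_-P_W\|=O_P(1).$$

So its right side has norm at most

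$$\|P_{\hat F_-}\eta_-P_W\|\sqrt S+\|\eta_-\|\,\|M_W\hat R\|+\|Z_--\eta_-\|\sqrt S=o_P(\sqrt{ST_0}).$$

By (A.4) and Lemma 3(ii), its left side has norm at least $(1-o_P(1))\sqrt{T_0}\,\|\Lambda'\hat R\|$. Thus $\Lambda'\hat R=o_P(\sqrt S)$.

For the first identity, Lemma 3(iv) gives $\|\eta_tP_W\|=O_P(1)$. Hence $\eta_tR=O_P(\sqrt S)$ and

$$Z_t\hat R-\eta_tR=\eta_tP_W(\hat R-R)+\eta_tM_W\hat R+(Z_t-\eta_t)\hat R=o_P(\sqrt S).$$

So $\|\hat R\|^2e_t=\eta_tR+o_P(\sqrt S)$. Since $\|\hat R\|/\|R\|\to_p1$, we obtain $\sqrt S\,e_t=K_{jt}(u)+o_P(1)$.

**(iv) The bias.** The vector $\mathbb E[\eta_{gt}\eta_{(g)}']$ is a row of $\mathbb E[\eta_{(g)}\eta_{(g)}']$, so its norm is at most $C$ by Lemma 3(iv). With $\|F\|=O_P(\sqrt T)$ and $\Lambda'd=O_P(\sqrt S)$, this gives $\tilde B_{jt}(u)=O_P(T^{-1/2})$. Thus $B_t(u)=0$. Stacking the $2J$ expansions and applying Assumption 5 proves (1). ∎

This completes the proof of the CLT, given the lemmas. The rest of this section concerns the two propositions, whose examples share the following design.

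Let $S=T$ be even, $J=r=1$, $f_t=1$ and $\lambda_s=(-1)^s$. In each pair of groups $\{2i-1,2i\}$, treat one group chosen by an independent fair coin. Let $x_{st}\sim\mathcal N(\mu,1)$ and $\eta_{st}\sim\mathcal N(0,1)$, with $\beta=0$ and $\delta=0$. Take $u=1/4$, $z_{ist}=1$, $N_{st}=S^4$ and $y_{ist}-\alpha_{st}\sim\mathcal N(-\Phi^{-1}(u),1)$. All draws are independent.

Then $\|d\|^2=S/2$, and $\Lambda'd$ is a sum of $S/2$ independent signs. Also $K_t$ is conditionally $\mathcal N(0,S/\|R\|^2)$, where $S/\|R\|^2$ is bounded and tends to 2 in probability. Assumptions 1–5 hold with $\Sigma_t=2$.

**Proof of Proposition 1.** The first model is the design above with $\mu=0$. The second replaces the loadings and policy effects by

$$\lambda_s^*=\lambda_s-\frac{d_s}{\sqrt S},\qquad \delta_t^*=\frac{T_0}{\sqrt S},\qquad \delta_l^*=\frac1{\sqrt S}\quad(l\ge T_0,\ l\ne t).$$

It satisfies the same assumptions, again with $\Sigma_t=2$. Part (iv) above gives $B_t=0$ in both models.

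The change moves the conditional mean of $\alpha_{sl}$ only in treated groups. The shift is $-1/\sqrt S$ at each of the $T_0-1$ pre-policy dates, $(T_0-1)/\sqrt S$ at date $t$, and zero otherwise. Its squared length is $T_0(T_0-1)/2$. Given $\alpha$, the individual data have the same law in both models.

By the Neyman–Pearson lemma, a test with asymptotic size $1/2$ therefore has asymptotic power at most $\Phi\big(\sqrt{T_0(T_0-1)/2}\big)$. If (1) held in both models, the test $\{\hat\delta_t>0\}$ would have asymptotic size $1/2$ and the larger power $\Phi(T_0/\sqrt2)$. ∎

**Proof of Proposition 2.** Put $\Gamma^{(m)}=e^{(m)}d'+X(b^{(m)})$. Apply Lemma 1 to $(\hat\delta^{(0)},\hat\beta^{(0)},L)$ and to each half-step of the algorithm. It gives $b^{(m)}=O_P(S^{-1/2})$, and shows that

$$\Gamma^{(0)},\qquad \Gamma^{(m-1)}+\hat L^{(m)}-L,\qquad \Gamma^{(m)}+\hat L^{(m)}-L$$

are $O_P(\sqrt S)$. By subtraction, so are $\Gamma^{(m)}$ and $\hat L^{(m)}-L$ for fixed $m$. This also verifies XGOW's Assumption S.3 in our examples, once the missing factor $1/T$ is supplied in its part (ii).

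By Lemma 2, $\|P_{\hat\Lambda^{(m)}}d\|=O_P(1)$. Principal components give $\hat L^{(m)}=(L+E-\Gamma^{(m-1)})P_{\hat\Lambda^{(m)}}$, so $\hat L^{(m)}_td=O_P(\sqrt S)$. With $\hat L^{(0)}=0$, the normal equation for date $t$ reads

$$\|d\|^2e_t^{(m)}=L_td+E_td-X(b^{(m)})_td-\hat L_t^{(m)}d .$$

Each term on the right is $O_P(\sqrt S)$, which proves the first claim.

For the second, use the design with $\mu=1$ and $T_0=T/2+1$. Let $\tilde X$ be $X$ with $X_+$ replaced by $X_+M_d$. Then $b^{(0)}=\langle\tilde X,L+E\rangle/\|\tilde X\|_{\mathrm F}^2$, and the denominator has exact order $S^2$. By (A.1), $\langle\tilde X,E\rangle=o_P(S^{3/2})$. Finally,

$$\langle\tilde X,L\rangle=\langle X,L\rangle-\langle X_+P_d,L_+\rangle=O_P(S)-(1+o_P(1))\,\frac T2\,\Lambda'd$$

has exact order $S^{3/2}$. ∎

### A.2 Technical Details: The Fitted Values

**Lemma 1.** *Under Assumptions 1–4, $S\|b\|+\|G\|_{\mathrm F}=O_P(\sqrt S)$, uniformly over all triples satisfying (D).*

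**Proof.** Let $\mathcal P$ be the orthogonal projection onto the regression space $\{vd'+X(a):v_-=0\}$. The residual of $(\hat\delta^{(0)},\hat\beta^{(0)},L)$ is $(E-\mathcal PE)-\mathcal PL$. So (D) implies

$$\|U\|_{\mathrm F}^2\le\|E\|_{\mathrm F}^2+\|\mathcal PL\|_{\mathrm F}^2 .$$

If $vd'+X(a)$ has unit Frobenius norm, Lemma 3(v) gives $S\|a\|+\|vd'\|_{\mathrm F}=O_P(1)$. Its inner product with $L$ is then $O_P(\sqrt S)$, because $\langle X_k,L\rangle=O_P(S)$ and $\|LP_d\|_{\mathrm F}=\|F\Lambda'd\|/\|d\|=O_P(\sqrt S)$. Thus $\|\mathcal PL\|_{\mathrm F}^2=O_P(S)$.

Put $\rho=\|X(b)+G\|_{\mathrm F}$. By Lemma 3(v), $S\|b\|+\|G\|_{\mathrm F}\le O_P(1)\rho$, so it suffices to bound $\rho$. Expand $\|U\|_{\mathrm F}^2$, write $G=GP_W+P_FGM_W+M_FGM_W$, and use (A.1):

$$\rho^2\le O_P(S)+2\langle E,X(b)+G\rangle\le O_P(S)+O_P(\sqrt S)\,\rho+o_P(S)\,\|M_FGM_W\|.\tag{A.6}$$

Bounding the last norm by $\|G\|$ shows that $\rho=o_P(S)$. Lemma 2 therefore applies to $LM_d$ and $\hat LM_d$, and gives $\|M_FGM_W\|\le O_P(1)\rho^2/S$. The last term of (A.6) is then $o_P(1)\rho^2$, and $\rho=O_P(\sqrt S)$ follows. None of the random coefficients above depends on the triple. ∎

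### A.3 Preliminary Lemmas

**Lemma 2.** *Let $H$ have rank $r$, and put $\sigma=\sigma_r(H)$. Let $\hat H=H+D$ have rank at most $r$, with $\|D\|\le\sigma/2$. Then $\hat H$ has rank $r$, and*

$$\max\{\|P_{\hat H}-P_H\|,\ \|P_{\hat H'}-P_{H'}\|\}\le\frac{3\|D\|}{\sigma},\qquad \|M_HDM_{H'}\|\le\frac{2\|D\|^2}{\sigma}.$$

**Proof.** We have $\sigma_r(\hat H)\ge\sigma/2$, so the pseudoinverse satisfies $\|\hat H^\dagger\|\le2/\sigma$. For the first bound, use $P_{\hat H}-P_H=P_{\hat H}M_H-M_{\hat H}P_H$ together with

$$M_HP_{\hat H}=M_HD\hat H^\dagger,\qquad M_{\hat H}P_H=-M_{\hat H}DH^\dagger,$$

and argue likewise for the transposes. For the second, use

$$M_HDM_{H'}=M_H\hat H\hat H^\dagger\hat HM_{H'}=M_HD\hat H^\dagger DM_{H'}.\qquad∎$$

**Lemma 3.** *Under Assumptions 1–4, the following hold.*

*(i) $\max_{s,t}|\zeta_{st}|=o_P(S^{-1/2})$.*

*(ii) If a nonrandom set $I$ of dates has $|I|\to\infty$, the corresponding rows satisfy $F_I'F_I/|I|\to_pI_r$. If also $I\subset[1,T]$, then $\|\eta_I\|=o_P(\sqrt{S|I|})$.*

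*(iii) $\Lambda'd=O_P(\sqrt S)$, and the singular values of $W$, $\Lambda$ and $M_d\Lambda$ have exact order $\sqrt S$.*

*(iv) $\|\mathbb E[\eta_{(s)}\eta_{(s)}']\|\le C$ and $\|P_F\eta\|_{\mathrm F}=O_P(\sqrt S)$. For a $\mathcal C$-measurable orthogonal projection $Q$ of rank at most $q$ and a $\mathcal C$-measurable matrix $Y$,*

$$\|Q\eta P_W\|_{\mathrm F}=O_P(\sqrt q),\qquad \langle Y,\eta\rangle=O_P(S^{1/4})\|Y\|_{\mathrm F}.$$

*(v) $S\|b\|+\|G\|_{\mathrm F}\le O_P(1)\|X(b)+G\|_{\mathrm F}$, uniformly over all vectors $b$ and all matrices $G$ of rank at most $2r+1$.*

**Proof.** (i) Fix a cell and condition on the group-level variables. Put $\epsilon_i=y_i-z_i'\alpha$ and $h_i(a)=\varrho_u(\epsilon_i-z_i'a)-\varrho_u(\epsilon_i)$. Each $h_i$ is convex and $C$-Lipschitz, with $h_i(0)=0$. For small $a$,

$$\mathbb Eh_i(a)=\mathbb E\int_0^{z_i'a}\big(\mathbb P(\epsilon_i\le v\mid z_i)-u\big)\,dv\ge c\|a\|^2 .$$

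Fix $\varepsilon>0$ and let $x=\varepsilon S^{-1/2}$. Cover the sphere $\|a\|=x$ by a net of mesh $cx^2/(4C)$ with $O(x^{-J})$ points. At each point $|h_i|\le Cx$. By Hoeffding's (1963) inequality, the sample mean $\bar h$ there is below $cx^2/2$ with probability at most $\exp(-c^2N_{st}x^2/(8C^2))$.

Outside these events $\bar h>0$ on the whole sphere, so by convexity its minimizers lie inside. Summed over the net and all cells, the probabilities tend to zero by Assumption 4.

(ii) We use the inequality of Davydov (1968). If $V_1$ and $V_2$ have strong mixing coefficient $a$ and $p>2$, then

$$|\mathrm{Cov}(V_1,V_2)|\le12\,a^{1-2/p}\|V_1\|_{L^p}\|V_2\|_{L^p}.$$

For $p=2+\nu/2$ the exponent is $\gamma$. So each entry of $F_I'F_I/|I|$ has variance $O(1/|I|)$. For the matrix $V$ of any centered weakly dependent array, $\|V_I\|^4\le\|V_I'V_I\|_{\mathrm F}^2$ gives

$$\mathbb E\|V_I\|^4\le\sum_{s,g}\Big[\Big(\sum_{t\in I}\mathbb Ev_{st}v_{gt}\Big)^2+\mathrm{Var}\sum_{t\in I}v_{st}v_{gt}\Big]\le C\big(S|I|^2+S^2|I|\big).\tag{A.7}$$

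This is $o(S^2|I|^2)$. Apply it to $\eta$ given $\mathcal C$.

(iii) Take $I=\{T_0,\dots,T_0+T-1\}$. Assumption 2 gives $\|F_I\Lambda'd\|^2=O_P(ST)$, so $\Lambda'd=O_P(\sqrt S)$ by (ii). Hence $W'W/S$ is block diagonal up to $o_P(1)$. The remaining claims follow from Assumption 2 and $\|R\|\le\|d\|\le\sqrt S$.

(iv) Let $\Omega_{sg}=\mathbb E[\eta_{(s)}\eta_{(g)}'\mid\mathcal C]$. Davydov's inequality bounds its absolute row and column sums, and hence its norm, by $C\sum_\tau a_{sg}(\tau)^\gamma$. Also $\|\Omega_{sg}\|^2\le\|\Omega_{ss}\|\|\Omega_{gg}\|\le C$. So $\|\Omega_{sg}\|\le\omega_{sg}$ for nonrandom numbers with $\omega_{sg}\le C$ and $\sum_{s,g}\omega_{sg}\le CS$. With $w_s=(\lambda_s',d_s)'$,

$$\mathbb E\|P_F\eta\|_{\mathrm F}^2\le r\sum_s\omega_{ss}\le CS,\qquad \mathbb E\|Q\eta W\|_{\mathrm F}^2\le q\sum_{s,g}\omega_{sg}\,\mathbb E\big[\|w_s\|\|w_g\|\big]\le CqS,$$

$$\mathbb E[\langle Y,\eta\rangle^2\mid\mathcal C]\le\Big(\sum_{s,g}\omega_{sg}^2\Big)^{1/2}\|Y\|_{\mathrm F}^2\le C\sqrt S\,\|Y\|_{\mathrm F}^2 .$$

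Markov's inequality and (iii) give the claims.

(v) Write $X_k=\mathbf 1\mu_k'+\xi_k$ with $\mathbb E\xi_k=0$, and put $\xi(b)=\sum_kb_k\xi_k$. By (A.7), $\|\xi_k\|=o_P(S)$. By Assumption 2, $\|\xi(b)\|_{\mathrm F}\ge\|M_{\mathbf 1}X(b)\|_{\mathrm F}\ge cS\|b\|$. The projection $P_{[\mathbf 1,G]}$ has rank at most $2r+2$, so

$$\|X(b)+G\|_{\mathrm F}\ge\|M_{[\mathbf 1,G]}\,\xi(b)\|_{\mathrm F}\ge\|\xi(b)\|_{\mathrm F}-\sqrt{2r+2}\,\|\xi(b)\|\ge(c-o_P(1))S\|b\|.$$

Finally, $\|G\|_{\mathrm F}\le\|X(b)+G\|_{\mathrm F}+O_P(S)\|b\|$. ∎

## References

Arkhangelsky, D., S. Athey, D. A. Hirshberg, G. W. Imbens, and S. Wager (2021). Synthetic difference-in-differences. *American Economic Review* 111, 4088–4118.

Bai, J. (2009). Panel data models with interactive fixed effects. *Econometrica* 77, 1229–1279.

Bai, J. and S. Ng (2020). Simpler proofs for approximate factor models of large dimensions. arXiv:2008.00254.

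Bai, J. and P. Wang (2026). Causal inference using factor models. arXiv:2606.29691.

Cardoso, M., B. Ferman, and M. Fernandes (2026). Treatment effect heterogeneity and interactive fixed effects: Can we control for too much? arXiv:2604.27187.

Chetverikov, D., B. Larsen, and C. Palmer (2016). IV quantile regression for group-level treatments, with an application to the distributional effects of trade. *Econometrica* 84, 809–833.

Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. *Theory of Probability and Its Applications* 13, 691–696.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.

Jiang, B., Y. Yang, J. Gao, and C. Hsiao (2021). Recursive estimation in large panel data models: Theory and practice. *Journal of Econometrics* 224, 439–465.

Moon, H. R. and M. Weidner (2015). Linear regression for panel with unknown number of factors as interactive fixed effects. *Econometrica* 83, 1543–1579.

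Wedin, P.-Å. (1973). Perturbation theory for pseudo-inverses. *BIT* 13, 217–232.

Wei, K., J.-F. Cai, T. F. Chan, and S. Leung (2016). Guarantees of Riemannian optimization for low rank matrix recovery. arXiv:1511.01562.

Xu, R., J. Gao, T. Oka, and Y.-J. Whang (2022). Quantile random-coefficient regression with interactive fixed effects: Heterogeneous group-level policy evaluation. arXiv:2208.03632. Numbering refers to the version with this title.
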